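# Listing Changes in Highly Dependent Data with Short Segments: The Optimal Length of the List

Claude

*Autonomous unpublished manuscript*

## Abstract

A list estimator returns a sorted list of candidate change points. We determine how far down the list one has to read when segments may be much shorter than the sample. The number $\kappa$ of change points and the stationary ergodic sources are fixed. The segment lengths obey a given lower bound that tends to infinity, however slowly. The answer depends on an explicit number $W$, which measures the range of distances at which the same source lies on both sides of the change point. As $W\to\infty$, position $o_P(W)$ is attainable if the arrangement of the sources is known and the segment lengths are known up to a factor of two. A polynomial-time algorithm that knows only the lower bound on the lengths attains position $o_P(W\ln^{\lfloor\kappa/2\rfloor-1}W)$. We prove that neither bound can be improved by any prescribed factor tending to zero: the first for every such sequence of lengths, the second in the worst case. The lower bounds hold even for known, binary, $\beta$-mixing sources and independent segments.

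## 1 Introduction

Consider a sample $X_1,\dots,X_n$ made of $\kappa+1$ consecutive segments. Each segment comes from a stationary ergodic source, and neighbouring segments come from different sources. Neither the sources nor the boundaries $\pi_1<\dots<\pi_\kappa$ are known, and neither is $\kappa$. Khaleghi and Ryabko [5] proposed to answer with a *sorted list* of candidates. They proved that if every segment has length at least $\lambda n$, for a known $\lambda>0$, then the first $\kappa$ entries can be made consistent. They also remarked, without proof, that a segment of sublinear length rules out consistency. This paper asks what a list can deliver in that case: *at which position does a given change point appear?*

**Motivation.** A list remains useful when its top entries are wrong. Candidates can be checked one after another by an expert or against other data, and the position of a change point is then the cost of finding it. This cost is not determined by the segment lengths alone. A short segment between two different sources is easy to find, because the long segments show where to look. The same segment inside a long stretch of one source can be mistaken for a fluctuation of that source. With several change points, the two situations can be nested inside each other at many scales.

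**Related Work.** For stationary ergodic sources, one change point is located in [12], and a known number of them in [7]. The list formulation of [5] was motivated by the impossibility of deciding whether two samples have the same distribution [10]. It is used in [6] to count the changes when the number of sources is known; see [11] for a survey. The multiple change point results [5, 6, 7] all require segments of linear length.

Short segments are well understood for independent observations with light tails [1, 14], and for dependent observations with quantitative bounds on partial sums [2]. Ergodicity supplies no such bounds. Limits of distribution-free inference on $\kappa$, for exchangeable segments, are given in [3]. We know of no earlier matching bounds on the position of a change point in a list for stationary ergodic sources.

Our proofs borrow three ideas. Inserting rare long blocks into a process is the classical way to slow down the ergodic theorem [8, 13]. Our change of measure is a discrete form of the Mecke formula [9]. The summability of squared differences of averages over dyadic scales is an elementary case of the square function inequalities of ergodic theory [4]. We prove the forms that we use.

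**Results.** We attach to the $k$-th change point a number $W_k\ge1$, its *concealment*, given by
$$\ln W_k=\int_0^{\min(\pi_k,\,n-\pi_k)}\mathbb I\{\text{the same source is active at }\pi_k-h\text{ and at }\pi_k+h\}\,\frac{dh}{h}.$$
Let $\kappa$ and the sources be fixed, let the segment lengths obey a known lower bound that tends to infinity, and let $W_k\to\infty$.

- If the arrangement of the sources is known, and the lengths are known up to a factor of two, position $o_P(W_k)$ is attainable. For every such sequence of lengths, every prescribed list length $o(W_k)$ fails for some sources and infinitely many $n$.
- Without this information, and without knowing $\kappa$, position $o_P(W_k\ln^{\lfloor\kappa/2\rfloor-1}W_k)$ is attainable. In the worst case over the lengths this is optimal in the same sense, already for two alternating sources. Thus for $\kappa\ge4$ there is an unavoidable logarithmic cost of not knowing the scales.

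When all $W_k$ stay bounded, as they do in the setting of [5], the same algorithm puts the change points in the first $\kappa$ positions. Our guarantees hold in probability, whereas those of [5] hold almost surely.

**Organization.** Section 2 sets up notation and Section 3 states the problem. Section 4 contains the two lower bounds, the matching algorithm and an informal explanation. The proofs are in Section 5. Section 6 gives examples, and Section 7 lists remaining questions.

## 2 Notation and definitions

We write $X_{a..b}$ for $X_a,\dots,X_b$, and $(a,b]$ for the indices $a+1,\dots,b$. A *source* is a stationary ergodic distribution on $\mathbb R^{\mathbb Z}$. It is *$\beta$-mixing* if the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t>h}$ approaches the product of its two marginals in total variation as $h\to\infty$. The abbreviation *w.h.p.* means "with probability tending to one". We write $Y_n=o_P(a_n)$ if $Y_n/a_n\to0$ in probability, and $Y_n=O_P(a_n)$ if $Y_n/a_n$ is bounded in probability as $n\to\infty$.

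A *test* is a triple $(f,a,b)$. Here $0<a<b<1$ are rational, and $f$ is the indicator of a half-open dyadic cube in some $\mathbb R^m$, or of its complement. Distinct sources give different means to some such $f$. We number the tests $q=1,2,\dots$. For a given test put $f_i:=f(X_{i..i+m-1})$, with $f_i:=0$ if $i+m-1>n$. Let $F(s,t]$ be the average of $f_i$ over $i\in(s,t]$.

Fix an integer $g\ge1$, the *resolution*. An index $t$ is a *$q$-corner* if, for some integer $h$ with $g\le h\le\min(t,n-t)$,
$$F(t-s,t]\le a\quad\text{and}\quad F(t,t+s]\ge b\qquad\text{for all }s=g..h.\tag{1}$$
The largest such $h$ is its *radius* $R_q(t)$.

Finally, let $\tau_e(v)$ be the number of $e$-tuples of positive integers with product at most $v$, with $\tau_0(1):=1$. Summing over the first $e-1$ coordinates gives, for integers $e,v\ge1$,
$$v\le\tau_e(v)\le v(1+\ln v)^{e-1}.\tag{2}$$

## 3 Problem Formulation

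A *pattern* is a sequence of labels $z_0,\dots,z_\kappa$ in which neighbours differ. A *layout* with this pattern is a word of length $n$ made of $\ell_0\ge1$ copies of $z_0$, then $\ell_1\ge1$ copies of $z_1$, and so on. Its change points are $\pi_k:=\ell_0+\dots+\ell_{k-1}$, $k=1..\kappa$. We put $\pi_0:=0$, $\pi_{\kappa+1}:=n$ and $\Pi:=\{\pi_0,\dots,\pi_{\kappa+1}\}$.

Each label $z$ has a source $\rho_z$, and distinct labels have distinct sources. The segment $X_{\pi_k+1..\pi_{k+1}}$ has the law of $\ell_k$ consecutive coordinates under $\rho_{z_k}$. Unless stated otherwise, the joint law of the segments is arbitrary. As $n\to\infty$, possibly along a subsequence, the pattern and the sources stay fixed, while the lengths depend on $n$ in any deterministic way.

**Definition 1** (rank). *A list estimator maps $X_{1..n}$ to a finite sequence of indices, possibly using randomization. The rank $T_k$ is the position of the first entry $t$ with $|t-\pi_k|<\frac12\min(\ell_{k-1},\ell_k)$. If there is no such entry, $T_k:=\infty$.*

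This tolerance keeps neighbouring change points apart, which accuracy $o(n)$ would not do for short segments.

Let $0=h_0<h_1<\dots<h_p=\min(\pi_k,n-\pi_k)$ be the distinct distances from $\pi_k$ to points of $\Pi$ that do not exceed $\min(\pi_k,n-\pi_k)$. Then $p\le\kappa$ and $h_1=\min(\ell_{k-1},\ell_k)$. The intervals $(h_{i-1},h_i]$ are the *zones* of $\pi_k$. For a zone $(x,y]$, each of the ranges $(\pi_k-y,\pi_k-x]$ and $(\pi_k+x,\pi_k+y]$ lies in a single segment.

**Definition 2** (concealment). *A zone is blind if these two ranges carry the same label, and clear otherwise. The concealment of $\pi_k$ is*
$$W_k:=\prod_{(x,y]\text{ blind}}\frac yx .$$

The first zone is always clear, so $1\le W_k\le n$.

Two layouts with the same $n$ and the same pattern are *comparable* if corresponding lengths differ by a factor of at most two. Each of the $\kappa+1$ distances $|\pi_j-\pi_k|$, $j\ne k$, then changes by a factor of at most two. By the integral formula of Section 1, $W_k$ changes by a factor of at most $2^{\kappa+1}$.

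## 4 Theoretical Results

We begin with the lower bounds. In both, the sources are chosen before the estimator, so the estimator may know them.

**Theorem 1.** *Fix a pattern, $k\in1..\kappa$ and $\delta>0$. Let $Z_n$ be layouts with this pattern such that $\min_j\ell_j\to\infty$ and $W_k\to\infty$. Let $L_n=o(W_k)$. There are binary $\beta$-mixing sources such that, for infinitely many $n$, every list estimator has*
$$P(T_k\le L_n)\le\delta$$
*on some layout comparable to $Z_n$, with independent segments.*

**Theorem 2.** *Fix $\kappa\ge2$ and $\delta>0$. Put $d:=\lfloor\kappa/2\rfloor$, and let the pattern alternate between two labels. Let $w_n\to\infty$ with $w_n\le n^{1/(2\kappa)}$, and let $L_n=o(w_n\ln^{d-1}w_n)$. There are two binary $\beta$-mixing sources such that, for infinitely many $n$, every list estimator has*
$$P(T_d\le L_n)\le\delta$$
*on some layout with $\min_j\ell_j\ge\sqrt n$ and $w_n/2\le W_d\le8^dw_n$, with independent segments.*

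The matching algorithm starts at an end of the sample and moves from corner to corner. A step is cheap if the new corner is close, relative to its own radius, and has few competitors. The endpoints of the cheapest paths form the list. Ties are broken by any fixed rule.

---

**Algorithm 1** Listing the change points

**input:** sample $X_{1..n}$, resolution $g$.

**1. Thin the corners.** For each test $q\le2\log_2n$, go through the $q$-corners by decreasing radius. Add a corner to the set $\mathcal K_q$ unless it is at distance less than $g$ from a corner already added.

**2. Assign costs to steps.** The *reach* of $t\in\mathcal K_q$ from an index $u$ is $|t-u|/R_q(t)$. Sort $\mathcal K_q$ by increasing reach from $u$. If $t$ is in position $j$, the $q$-step from $u$ to $t$ has cost
$$r:=j+\Big\lceil\sqrt{|t-u|/R_q(t)}\Big\rceil .$$

**3. Assign prices to paths.** A *path* starts at $t_0\in\{0,n\}$ and makes $d\ge1$ consecutive steps, with tests $q_1,\dots,q_d$ and costs $r_1,\dots,r_d$. It also specifies a subset $E\subseteq\{1,\dots,d\}$. Its price is
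$$K:=4^d\cdot\prod_{i=1}^d2^{q_i}\cdot\prod_{i\notin E}2^{r_i}\cdot\tau_{|E|}\Big(\prod_{i\in E}r_i\Big).\tag{3}$$

**4. Form the list.** Go through the paths of price at most $n^2$ by increasing price. Append the endpoint of each, unless it is at distance less than $2g$ from an earlier entry.

**return:** the list.

---

**Theorem 3.** *Fix a pattern and stationary ergodic sources. Let $g=g_n\to\infty$ be powers of two, and suppose that $\min_j\ell_j\ge8g$.*

*(i) If $W_k\to\infty$, Algorithm 1 has $T_k=o_P\big(W_k\ln^{\lfloor\kappa/2\rfloor-1}W_k\big)$.*

*(ii) If $\max_kW_k$ is bounded, then w.h.p. the first $\kappa$ entries of Algorithm 1 are within distance $g$ of $\pi_1,\dots,\pi_\kappa$, in some order.*

*(iii) Suppose that $W_k\to\infty$, and that the estimator is also given $k$ and a layout comparable to the true one. Then Algorithm 1 with the price (8) below has $T_k=o_P(W_k)$.*

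Theorem 1 matches (iii), and Theorem 2 matches (i). The entry found in (i) and (iii) is in fact within $3g$ of $\pi_k$.

**Remark 1** (Computational complexity). Only $O(\log n)$ tests are used. By (5) below, at most $2n^2$ paths have price at most $n^2$. Removing the last step of a path lowers its price, so these paths can be generated by successive extension. Algorithm 1 therefore needs polynomially many arithmetic operations and evaluations of tests.

Here is why $W_k$ is the right quantity. Imagine looking at $\pi_k$ through a window that shrinks from length $n$ to length $g$. Across a clear zone the two halves of the window have different frequencies, so the data show where to move the window. Across a blind zone $(x,y]$ the two halves look alike. We then have to find a block of length about $x$ among about $y/x$ places.

A source can fill a small fraction of those places with copies of the block. The fraction must tend to zero as $x$ grows, but it can do so arbitrarily slowly. This explains the little $o$. Each copy can in turn contain copies of the next smaller block, so the ratios $y/x$ multiply. If the individual ratios are unknown, the list has to cover all ways of factoring $W_k$ among up to $\lfloor\kappa/2\rfloor$ searches. Counting these factorizations produces the logarithm.

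## 5 Proofs of Theorems 1–3

### 5.1 Lower bounds

Both lower bounds follow from one lemma. We fix the pattern and use the following notion.

**Definition 3.** *A nested family of size $n$ consists of a base word of length $n$, words $v_1,\dots,v_d$ of lengths $2x_1,\dots,2x_d$ with $1\le d\le\kappa$, and a nonempty set $\mathcal C\subset\mathbb Z^d$. All words are over the set of labels. For each $c\in\mathcal C$ we require the following.*

- *The windows $J_i:=(c_i-x_i,c_i+x_i]$ satisfy $J_1\subseteq\dots\subseteq J_d\subseteq(0,n]$.*
- *Overwriting the base word with $v_d$ on $J_d$, then with $v_{d-1}$ on $J_{d-1}$, and so on down to $v_1$, gives a layout $Z^c$ with the given pattern.*

*The volume of the family is $V:=|\mathcal C|/(x_1\cdots x_d)$.*

**Lemma 1.** *Let nested families of sizes $n\to\infty$ be given, with $x_1\to\infty$. Let $L_n=o(V)$ and $\delta>0$. There are binary $\beta$-mixing sources for which the following holds for infinitely many $n$. Draw $c$ uniformly from $\mathcal C$, and generate the sample from $Z^c$ with independent segments. For every list estimator, the probability that one of its first $L_n$ entries is within $2x_1$ of $c_1$ is at most $\delta$.*

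*Proof.* We build sources that contain rare copies of the words $v_i$. We then show that the true windows look like any other chain of copies.

*Step 1: the sources.* Choose distinct numbers $\alpha(z)\in(0,1)$, one for each label. Choose $\varepsilon\in(0,1)$ so that $20\kappa^2\varepsilon\le\delta/2$ and the numbers $\alpha(z)$ are more than $4\kappa\varepsilon$ apart. Put $\varepsilon_j:=\varepsilon2^{-j}$.

Select sizes $n_1<n_2<\cdots$, and denote the objects of the $j$-th selected family by $v_{j,i}$, $x_{j,i}$ and $V_j$. The hypotheses allow us to make the selection so that
$$L_{n_j}\le\tfrac\delta2\,\varepsilon_j^\kappa V_j,\qquad x_{j+1,1}\ge n_j.\tag{4}$$

For each pair $(j,i)$, declare each integer to be a *mark of type $(j,i)$* with probability $p_{j,i}:=\varepsilon_j/x_{j,i}$, all independently. Such a mark $s$ *covers* $(s-x_{j,i},s+x_{j,i}]$ and carries a copy of $v_{j,i}$ on that range.

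Given a sequence of labels $Z$, define $\tilde Z$ as follows. If no mark covers $t$, then $\tilde Z_t:=Z_t$. Otherwise take the lexicographically smallest type of a mark covering $t$, and the rightmost covering mark of that type. Let $\tilde Z_t$ be the letter that this mark carries at $t$. Finally put
$$X_t:=\mathbb I\{U_t\le\alpha(\tilde Z_t)\},$$
where the $U_t$ are independent, uniform on $[0,1]$, and independent of the marks.

Let $\rho_z$ be the law of $X$ when $Z$ is the constant sequence $z$. It is stationary. A given position is covered with probability at most $\sum_j2\kappa\varepsilon_j=2\kappa\varepsilon$. Hence the mean of $\rho_z$ is within $2\kappa\varepsilon$ of $\alpha(z)$, and the $\rho_z$ are distinct.

To check $\beta$-mixing, recompute $(X_t)_{t\le0}$ using only marks $s\le h$, and $(X_t)_{t>2h}$ using only marks $s>h$. The two results are independent. They can differ from the originals only because of a mark with $x_{j,i}>h$, and for each such type at most $2x_{j,i}$ positions matter. The probability of a difference is therefore at most $2\sum_{(j,i):x_{j,i}>h}\varepsilon_j$, which tends to zero. So the joint law of past and future is close in total variation to a product law, and hence to the product of its own marginals. Thus $\rho_z$ is $\beta$-mixing, and in particular ergodic.

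*Step 2: a simpler sample.* Fix $n=n_j$ and $c\in\mathcal C$. We compare a sample with independent segments to the sample obtained by applying the construction to $Z^c$ with one common set of marks.

To couple them, let each segment use the common marks at positions inside it, and its own independent marks elsewhere. Use the same $U_t$ in both samples. The segments obtained are independent and have the required laws. The two samples agree unless, for some segment, a common or private mark outside the segment covers a position inside it. For each segment and each type $(j',i)$, at most $2x_{j',i}$ positions can do this. So the samples differ with probability at most $4\kappa(\kappa+1)\varepsilon$.

Next delete all marks of types $(j',i)$ with $j'>j$. By (4), at most $n+2x_{j',i}\le3x_{j',i}$ positions of such a mark affect $(0,n]$. The deletion changes the sample with probability at most $3\kappa\varepsilon$. We work with the resulting sample from now on, and drop the index $j$ from $x_{j,i}$ and $p_{j,i}$.

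*Step 3: change of measure.* Let $M_i$ be the set of marks of type $(j,i)$ in $[-5n,5n]$; the other marks of this type do not affect the sample. Let $Q$ be the law of $(M_1,\dots,M_d)$. Let $I$ be the event that, for every $i$, no point of $M_i$ is within $4x_i$ of $c_i$. Then
$$P(I^c)\le\sum_i(8x_i+1)p_i\le9\kappa\varepsilon.$$

Put $A_i:=M_i\cup\{c_i\}$. We claim that on $I$ the sample equals the one built from the *base word* with the sets $A_i$ in place of the $M_i$. This is clear at positions outside $J_d$. For $t\in J_d$, let $i$ be the least index with $t\in J_i$. On $I$, no point of $M_{i'}$ with $i'\ge i$ covers $t$. If a mark of type smaller than $(j,i)$ covers $t$, the same mark decides $\tilde Z_t$ in both constructions. Otherwise both use the letter of $v_i$ placed on $J_i$. This proves the claim.

Consequently, on $I$ the list is a function of $A=(A_1,\dots,A_d)$ and of a variable $\omega$ independent of $(c,M_1,\dots,M_d)$. The variable $\omega$ collects the marks of types $(j',i)$ with $j'<j$, the $U_t$, and the randomization of the estimator.

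For fixed $A$ and fixed $c\in\mathcal C$ with $c_i\in A_i$ for all $i$, the probability of drawing $c$ and $M_i=A_i\setminus\{c_i\}$ for all $i$ is
$$\frac{Q(A)}{|\mathcal C|}\prod_{i=1}^d\frac{1-p_i}{p_i}\le\frac{Q(A)}{\varepsilon_j^dV_j}.$$

Now fix $A$, $\omega$ and an entry $t$ of the list. If $|t-c_1|\le2x_1$, then nesting gives $|t-c_i|\le x_i+x_1\le2x_i$ for all $i$. On $I$, the point $c_i$ is more than $4x_i$ away from the rest of $A_i$. It is therefore the only point of $A_i$ within $2x_i$ of $t$. So each entry accounts for at most one vector $c$.

Sum over $c$ and $A$, and average over $\omega$. By (4), the probability that $I$ holds and one of the first $L_n$ entries succeeds is at most $L_n/(\varepsilon_j^dV_j)\le\delta/2$. The three exceptional events contribute at most $(4\kappa^2+16\kappa)\varepsilon\le20\kappa^2\varepsilon\le\delta/2$. $\square$

*Proof of Theorem 1.* We slide the part of the layout enclosed by each wide blind zone. Write $\pi$ for the $k$-th change point of $Z_n$. Let $(x_1,y_1],\dots,(x_d,y_d]$ be its blind zones with $y_i\ge2x_i$, from the innermost outward. Then $\prod_iy_i/x_i\ge2^{-\kappa}W_k$, so $d\ge1$ for large $n$. Also $x_1\ge\min(\ell_{k-1},\ell_k)\to\infty$.

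Let $Z^{[0]}:=Z_n$. For $i\ge1$, obtain $Z^{[i]}$ from $Z_n$ by filling $(\pi-x_i,\pi+x_i]$ with the label of zone $i$. Let $v_i$ be the restriction of $Z^{[i-1]}$ to $(\pi-x_i,\pi+x_i]$, and take $Z^{[d]}$ as the base word. Let $\mathcal C$ consist of the vectors
$$c_i=\pi+u_i+\dots+u_d,\qquad u_i\in\{0,\dots,\lfloor y_i/4\rfloor\}.$$

Since $u_i+x_i<y_i$, each $v_i$ is written inside the constant central part, of half-width $y_i$, of $v_{i+1}$ (of the base word, if $i=d$). So the windows are nested. The word $Z^c$ arises from $Z_n$ by adding, for each $i$, the amount $u_i$ to the length of the left segment of zone $i$ and subtracting it from the right one.

A segment meets different zones in disjoint ranges, and $u_i\le(y_i-x_i)/2$. Hence every length changes by at most half its value. Thus $Z^c$ is a layout comparable to $Z_n$, and its $k$-th change point is $c_1$.

The volume is at least $\prod_iy_i/(4x_i)\ge8^{-\kappa}W_k$. The tolerance of Definition 1 for $Z^c$ is at most $x_1$. By Lemma 1, the average of $P(T_k\le L_n)$ over $c\in\mathcal C$ is at most $\delta$. Some $c$ therefore has the required property. $\square$

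*Proof of Theorem 2.* This time we also vary the way the concealment is divided among the zones. Put $s:=\lfloor\log_2w_n\rfloor$, $x_1:=\lceil\sqrt n\rceil$ and $x_{i+1}:=2^{s+4}x_i$ for $i=1..d$. Then $x_{d+1}=O(n^{3/4})$. For large $n$, the range $J_{d+1}:=(0,2x_{d+1}]$ lies in the first half of the sample.

If $\kappa$ is even, the base word is constantly $z_0$. If $\kappa$ is odd, it switches from $z_0$ to $z_1$ at $\lceil n/2\rceil$. Let $v_i$ consist of $2x_i$ copies of $z_{d+1-i}$. Let $J_i$ begin $u_i$ positions after $J_{i+1}$ begins. We allow all integer vectors $u$ such that
$$2^{e_i+1}x_i\le u_i<2^{e_i+2}x_i\quad(i=1..d)$$
for some integers $e_i\ge0$ with $e_1+\dots+e_d=s$.

Since $2x_i\le u_i<x_{i+1}/4$, this is a nested family with the alternating pattern, and all segments have length at least $\sqrt n$. Different vectors $(e_i)$ give disjoint sets of vectors $u$. Hence
$$V=\binom{s+d-1}{d-1}2^{s+d},$$
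which is of order $w_n\ln^{d-1}w_n$.

The change point $\pi_d$ is the left end of $J_1$. Its distances to the left and right ends of $J_i$ are $a_i:=u_1+\dots+u_{i-1}$ and $b_i:=2x_i-a_i$. Induction gives $a_i\le x_i/2$, and so
$$a_i<x_i\le b_i\le2x_i\le u_i\le a_{i+1}\le2u_i.$$
The zones end at $a_{d+1}=\pi_d$. The zones $(a_i,b_i]$ are clear, and the zones $(b_i,a_{i+1}]$, when nonempty, are blind. We have $2^{e_i}\le a_{i+1}/b_i\le2^{e_i+3}$. Therefore $w_n/2\le2^s\le W_d\le8^dw_n$.

Finally, $\ell_d=2x_1$, so an entry that meets the tolerance of Definition 1 is within $2x_1$ of $c_1$. Lemma 1 completes the proof as before. $\square$

### 5.2 Upper bounds

We first record three deterministic facts.

By the thinning rule, every $q$-corner $u$ has a *representative* $t\in\mathcal K_q$ with $|t-u|<g$ and $R_q(t)\ge R_q(u)$.

Two points $t<t'$ of $\mathcal K_q$ with radii at least $h$ are more than $h$ apart. Otherwise $g\le t'-t\le h$, and (1) would give both $F(t,t']\ge b$ and $F(t,t']\le a$.

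Lastly, for every $K_0$,
$$\#\{\text{paths of price at most }K_0\}\le2K_0.\tag{5}$$
Indeed, different $q$-steps from one index have different costs, so a path is determined by $t_0$, $E$ and the pairs $(q_i,r_i)$. Fix everything except $(r_i)_{i\in E}$, and let $C$ be the factor in front of $\tau_{|E|}$ in (3). Among the tuples $(r_i)_{i\in E}$ giving price at most $K_0$, if there are any, let $v$ be the largest product. There are at most $\tau_{|E|}(v)\le K_0/C$ such tuples. For each $t_0$, the sum of $1/C$ over the fixed data is at most $\sum_{d\ge1}4^{-d}2^d=1$. This gives (5).

For a fixed test, let $\mu_i$ be the mean of $f$ under the source of the segment containing $i$. Put $S(t):=\sum_{i\le t}(f_i-\mu_i)$. The next three lemmas assume the hypotheses of Theorem 3.

**Lemma 2.** *For every test and every $\varepsilon>0$, w.h.p.*
$$|S(t)-S(u)|\le\varepsilon\max(|t-u|,g)\qquad\text{for all }u\in\Pi,\ t\in0..n.$$

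*Proof.* Put $\varepsilon':=\varepsilon/(\kappa+2)$. Under any one source, let $(\varphi_i)_{i\in\mathbb Z}$ be the centred values of $f$. By Birkhoff's theorem, $\sup_s\big(|\sum_{i=1}^s\varphi_i|-\varepsilon's\big)$ is almost surely finite. The same holds with $\varphi_{-i}$ in place of $\varphi_i$.

Within a segment, the summands of $S$ other than the last $m-1$ have the law of consecutive $\varphi_i$. The last $m-1$ summands are bounded by one. Since $g\to\infty$, w.h.p. the following holds for every segment and every $s$ up to its length: the first $s$ summands, and also the last $s$, have sum at most $\varepsilon'(s+g)$ in absolute value.

The range between $u$ and $t$ splits into at most $\kappa+1$ initial or final parts of segments. So $|S(t)-S(u)|\le\varepsilon'(|t-u|+(\kappa+1)g)$. $\square$

**Lemma 3** (few false corners). *Fix a test $q$.*

*(a) For every fixed $M\ge1$, w.h.p. every $q$-corner $t$ with $\operatorname{dist}(t,\Pi)\le MR_q(t)$ is at distance less than $g$ from a change point.*

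*(b) For any deterministic indices $u=u_n$ and numbers $H=H_n\ge1$,*
$$\#\{t\in\mathcal K_q:|t-u|\le HR_q(t)\}\le2\kappa+o_P(H).$$

*Proof.* Put $\eta:=b-a$.

(a) Work on the event of Lemma 2 with $\varepsilon<\eta/(8M)$. Suppose that $x:=\operatorname{dist}(t,\Pi)\ge g$, and put $s:=\min(x,R_q(t))$. Then $s\ge g$ and $x\le Ms$. The range $(t-s,t+s]$ lies in one segment, and $t$ and $t\pm s$ are within $2x$ of one point of $\Pi$. By (1),
$$\eta\le\frac{S(t+s)-2S(t)+S(t-s)}{s}\le\frac{8\varepsilon x}{s}<\eta,$$
a contradiction. So $x<g$. Corners lie in $[g,n-g]$, so the nearest point of $\Pi$ is a change point.

(b) Points of $\mathcal K_q$ are at least $g$ apart. By (a), w.h.p. at most $2\kappa$ of them have $\operatorname{dist}(t,\Pi)\le2R_q(t)$. Call the others *remote*. For each power of two $h\ge g$, let $N_h$ count the remote points with $h\le R_q(t)<2h$ and $|t-u|\le HR_q(t)$. It suffices to show that $\mathbb E\sum_hN_h=o(H)$.

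Put $D_h(s):=F(s,s+h]-F(s-h,s]$. For a two-sided sample from one source, stationarity and the parallelogram identity give
$$\tfrac14\,\mathbb E D_h(0)^2=\mathbb E F(0,h]^2-\mathbb E F(0,2h]^2.$$
The right-hand side telescopes over powers of two. Hence the numbers $\sigma_h:=\sum_z\mathbb E_{\rho_z}D_h(0)^2$ are summable over powers of two.

Let $t$ be counted by $N_h$. Then $D_h(t)\ge\eta$, and $D_h$ changes by at most $2/h$ from one index to the next. So $D_h(s)\ge\eta/2$ for all integers $s\in[t,t+\eta h/4]$. There are at least $\eta h/4$ of these. The intervals belonging to different $t$ are disjoint, because those $t$ are more than $h$ apart.

Each such $s$ is within $3Hh$ of $u$, which leaves at most $7Hh$ possible values. Once $g\ge2m$, remoteness ensures that $D_h(s)$ uses observations from one segment only. For any deterministic $s$ with this property, Markov's inequality gives $P(D_h(s)\ge\eta/2)\le4\sigma_h/\eta^2$. Therefore
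$$\mathbb EN_h\le\frac4{\eta h}\cdot7Hh\cdot\frac{4\sigma_h}{\eta^2}=\frac{112\,H\sigma_h}{\eta^3}.$$
The sum over powers of two $h\ge g$ is $o(H)$, since $g\to\infty$. $\square$

**Lemma 4** (clear zones produce corners). *There is a finite set $\mathcal Q$ of tests, independent of $n$, for which the following holds w.h.p. Suppose that $x,y$ are integers, $(x,y]$ is contained in a clear zone of some $\pi_k$, and $y-x\ge g$. Then some change point within distance $x$ of $\pi_k$ is a $q$-corner of radius at least $y-x$, for some $q\in\mathcal Q$.*

*Proof.* For each ordered pair of distinct labels $z,z'$, choose $f$ whose mean under $\rho_z$ is smaller than under $\rho_{z'}$. Strictly between the two means choose rationals
$$\gamma_0<a_0<b_0<\gamma_1<\dots<\gamma_{\kappa-1}<a_{\kappa-1}<b_{\kappa-1}<\gamma_\kappa.$$
Let $\mathcal Q$ contain all the tests $(f,a_j,b_j)$. Work on the event of Lemma 2 for these tests, with $\varepsilon$ smaller than all gaps between consecutive chosen rationals.

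Let the zone have label $z$ on the left and $z'$ on the right. For $j=0..\kappa$, consider $G_j(t):=\sum_{i\le t}(\mu_i-\gamma_j)$ on $[\pi_k-y,\pi_k+y]$. This function decreases strictly up to $\pi_k-x$ and increases strictly from $\pi_k+x$. Its leftmost minimizer therefore lies within $x$ of $\pi_k$. The slope changes there, so this minimizer is a change point.

There are $\kappa+1$ functions and $\kappa$ change points, so some $G_j$ and $G_{j'}$ with $j<j'$ have the same leftmost minimizer $u$. For every $s\in1..y-x$, the average of $\mu_i$ over $(u-s,u]$ is then at most $\gamma_j$. The average over $(u,u+s]$ is at least $\gamma_{j'}\ge\gamma_{j+1}$. For $s\ge g$, Lemma 2 puts the empirical averages within $\varepsilon$ of these. So (1) holds at $u$ for the test $(f,a_j,b_j)$ with $h=y-x$. $\square$

*Proof of Theorem 3.* We construct a path to $\pi_k$ with one step for each wide clear zone, and then bound its price.

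Let $Z^\circ$ be the true layout in (i) and (ii), and the given layout in (iii). Let $W^\circ$ be the concealment of its $k$-th change point, so $W^\circ$ has the same order as $W_k$. In $Z^\circ$, list the clear zones $(x,y]$ of this change point that have $y\ge8x$, now from the outermost inward:
$$(x_1,y_1],\dots,(x_d,y_d],\qquad x_d=0.$$
Let $x_0$ be the distance in $Z^\circ$ from the change point to the nearer end of the sample. Put $H_i:=x_{i-1}/y_i\ge1$. The product of the $H_i$ is the product of the ratios of the unlisted zones, so
$$W^\circ\le H_1\cdots H_d\le8^\kappa W^\circ.\tag{6}$$

Let $E$ be the set of $i$ for which $(y_i,x_{i-1}]$ contains a blind zone. For $i\notin E$ we have $H_i\le8^\kappa$. Each $i\in E$ accounts for a blind zone and a clear zone of its own, so $|E|\le\lfloor\kappa/2\rfloor$.

It suffices to prove each assertion along a further subsequence of any given subsequence. We may thus assume that $d$ and $E$ are constant, and that each $H_i$ is bounded or tends to infinity.

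By comparability, $(2x_i,\lceil y_i/2\rceil]$ lies in a clear zone of the true $\pi_k$. Its width is at least $y_i/4$, and $y_i/4\ge g$ because segments of $Z^\circ$ have length at least $4g$. By Lemma 4, w.h.p. there are $q_i\in\mathcal Q$ and a change point $u_i$ within $2x_i$ of $\pi_k$ that is a $q_i$-corner of radius at least $y_i/4$. In particular $u_d=\pi_k$.

Let $t_i\in\mathcal K_{q_i}$ be a representative of $u_i$. Let $t_0=u_0$ be an end of the sample within $2x_0$ of $\pi_k$. Since $x_i\le x_{i-1}/8$ and $g\le x_{i-1}/4$,
$$|t_i-t_{i-1}|\le2x_{i-1}+2x_i+2g\le3x_{i-1}.$$
So $t_i$ has reach at most $12H_i$ from $t_{i-1}$. Any $t\in\mathcal K_{q_i}$ with no larger reach satisfies
$$|t-u_{i-1}|\le12H_iR_{q_i}(t)+g\le13H_iR_{q_i}(t).$$
Apply Lemma 3(b) to the finitely many pairs in $\mathcal Q\times\Pi$. The cost of the $i$-th step satisfies
$$r_i\le2\kappa+o_P(H_i)+\big\lceil\sqrt{12H_i}\big\rceil.\tag{7}$$
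Thus $r_i=O_P(H_i)$ always, and $r_i=o_P(H_i)$ when $H_i\to\infty$.

*(i)* By (6), some $H_i$ tends to infinity, and this $i$ belongs to $E$. By (6) and (7), $\prod_{i\in E}r_i=o_P(W_k)$. The factor in front of $\tau_{|E|}$ in (3) is $O_P(1)$. By (2), the price of our path is
$$K=o_P\big(W_k\ln^{\lfloor\kappa/2\rfloor-1}W_k\big).$$
Since $W_k\le n$, w.h.p. $K\le n^2$. The endpoint $t_d$ is then either appended to the list or within $2g$ of an earlier entry. By (5), one of the first $2K$ entries is within $3g$ of $\pi_k$. As $3g<\frac12\min_j\ell_j$, we get $T_k\le2K$.

*(ii)* Now all $H_i$ are bounded. So for each $k$, a path of price $O_P(1)$ ends at distance less than $g$ from $\pi_k$. Given $\delta>0$, choose $M$ such that these $\kappa$ prices are at most $M$ with probability at least $1-\delta$ for large $n$.

By (2) and (3), any path of price at most $M$ has $q_i\le M$ and $r_i\le M$. Its steps therefore have reach at most $M^2$. Apply Lemma 3(a), with constant $M^2+1$, to the tests $q\le M$. If one point of such a path is within $g$ of $\Pi$, the next point $t$ has $\operatorname{dist}(t,\Pi)\le(M^2+1)R_q(t)$. By induction, w.h.p. all these paths end at distance less than $g$ from a change point.

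Endpoints near the same change point are less than $2g$ apart. Endpoints near different change points are more than $6g$ apart. So the paths of price at most $M$ contribute exactly one entry for each change point, and these entries come first. Since $\delta$ is arbitrary, (ii) follows.

*(iii)* The estimator can compute $d$ and $H_1,\dots,H_d$ from $Z^\circ$. It uses only paths with $d$ steps, omits the set $E$, and replaces (3) by
$$K':=\prod_{i=1}^d2^{q_i}H_i\,\psi(r_i/H_i),\qquad\psi(v):=\max(\sqrt v,v^2).\tag{8}$$
Since $1/\psi$ is decreasing,
$$\sum_{r\ge1}\frac1{H\psi(r/H)}\le\int_0^\infty\frac{dv}{\psi(v)}=3.$$
So the sum of $1/K'$ over all paths is at most $2\cdot3^d$. Hence at most $2\cdot3^dK_0$ paths have $K'\le K_0$. By (6) and (7), our path has $K'=o_P(W_k)$. The argument of (i) now gives $T_k\le2\cdot3^dK'$ w.h.p. $\square$

## 6 Examples

We compute the concealment for a few layouts. The letters $A,B,C$ denote distinct sources, and $\asymp$ means equality up to constant factors.

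**Example 1: one short segment.** Let $\ell_1\le\min(\ell_0,\ell_2)$. For the pattern $ABC$ no zone is blind, so $W_1=W_2=1$. For the pattern $ABA$ with the same lengths, $W_1\asymp W_2\asymp\min(\ell_0,\ell_2)/\ell_1$. Take $\ell_0\asymp\ell_2\asymp n$ and $\ell_1\asymp\sqrt n$. Two entries suffice for $ABC$. For $ABA$, a list of $\sqrt n$ entries suffices, but a list of $\sqrt n/\ln\ln n$ entries can fail.

**Example 2: a short segment near a transition.** Take the pattern $ABAB$ with lengths of orders $n,\ n^{1/4},\ n^{1/2},\ n$. Then $W_3\asymp1$ and $W_1\asymp W_2\asymp n^{1/4}$. In the middle of a long stretch of $A$, the same short $B$-segment would have concealment of order $n^{3/4}$. The nearby transition saves a factor of order $\sqrt n$.

**Example 3: nested short segments.** Take the pattern $ABABA$ with lengths of orders $n^{0.9},\ n^{0.3},\ n^{0.1},\ n^{0.6},\ n$. The change point $\pi_2$ has two blind zones, with ratios of orders $n^{0.2}$ and $n^{0.3}$. So $W_2\asymp n^{0.5}$. One might hope to carry out the two searches one after the other, with about $n^{0.3}+n^{0.2}$ entries. Theorem 1 shows that no list estimator can guarantee this.

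## 7 Outlook

For a fixed number of stationary ergodic segments, with a known diverging lower bound on their lengths, the concealment determines how long a list has to be. The guarantee that the change points come first is the bounded end of this scale.

Several questions remain. Our upper bounds hold in probability. An almost sure version would depend on how samples of different sizes are coupled, and we do not know its form. Our constants depend on $\kappa$, so the results do not cover a growing number of changes. Finally, the sources of Lemma 1 may mix arbitrarily slowly. A prescribed mixing rate would limit the density of copies at each scale, and it would be interesting to find the optimal rank as a function of that rate.
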